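\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\DeclareMathOperator{\pr}{\mathbb{P}}
\DeclareMathOperator{\ex}{\mathbb{E}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\poly}{poly}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cube}{\{0,1\}^n}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Leaf}{\mathsf{Leaf}}
\newcommand{\Fail}{\mathsf{Fail}}
\newenvironment{specs}{\begin{enumerate}[label=\textnormal{(\alph*)}]}{\end{enumerate}}

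\title{Universal Tester-Learners for Constant-Depth Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a tester-learner for constant-depth circuits that is not tied to any target distribution. It runs in quasi-polynomial time, and whenever it accepts, its hypothesis has error $\opt+\eps$. It accepts \emph{every} marginal on the Boolean hypercube that is spectrally independent and in which no coordinate is nearly determined by the others. Spectral independence holds whenever a discrete Poincar\'e inequality holds under all pinnings. The accepted family includes high-temperature Ising models of bounded width and arbitrary bounded reweightings of them.

Learning a member of this family takes exponentially many samples. We show that it can be learned in quasi-polynomial time once an inverse-polylogarithmic fraction of the coordinates is erased. We also show that the learned model can be certified, with no assumption on the data, to be spectrally independent under almost all pinnings. Matching the low-degree moments of such a model forces every small circuit to have a low-degree approximation on the original, unerased data.
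\end{abstract}

\section{Introduction}

Efficient agnostic learners almost always assume something about the marginal distribution, and their users usually cannot check the assumption. Rubinfeld and Vasilyan \cite{RV23} proposed to pair the learner with a test. The learner must be correct on all data that pass the test, and data with a chosen target marginal must pass. Gollakota, Klivans, Stavropoulos and Vasilyan \cite{GKSV23} pointed out that a test built around one target rejects most benign data, and asked for tests that accept an entire family.

\begin{definition}[Universally Testable Learning \cite{GKSV23}]\label{def:model}
Let $\mathcal C$ be a class of Boolean functions on $\cube$ and $\mathcal D$ a family of distributions on $\cube$. A universal tester-learner for $\mathcal C$ with respect to $\mathcal D$, with error $\opt+\eps$, draws examples from an arbitrary distribution $D$ on $\cube\times\{0,1\}$. It either rejects, or accepts and returns a hypothesis $h$, and it has two properties.
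\begin{specs}
\item (Soundness.) The probability that it accepts and $\pr_D[h(x)\ne y]>\opt+\eps$ is at most $0.01$. Here $\opt=\min_{f\in\mathcal C}\pr_D[f(x)\neq y]$.
\item (Completeness.) If the $x$-marginal of $D$ is in $\mathcal D$, it accepts with probability at least $0.99$.
\end{specs}
\end{definition}

The algorithm of \cite{GKSV23} works over $\R^d$. It learns origin-centered halfspaces to error $O(\opt)+\eps$ and accepts all well-behaved marginals that satisfy a Poincar\'e inequality. Its tests examine one- and two-dimensional projections, which is all that a pair of halfspaces can see. Is universality possible for a class of concepts that have no such low-dimensional structure?

We show that it is, for constant-depth circuits and with optimal error. Our family of marginals is a discrete counterpart of the one in \cite{GKSV23}. A distribution on $\cube$ is \emph{$\gamma$-spectrally independent} if, after conditioning on the values of any set of coordinates, the correlation matrix of the others has norm at most $\gamma$. It is \emph{$b$-unbiased} if every coordinate takes each value with probability at least $b$, given all other coordinates.

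\begin{theorem}[Universal Tester-Learner for $\mathsf{AC}^0$; formally stated as Theorem~\ref{thm:main}]
Circuits of size $s$ and depth $\Delta$ have a universal tester-learner with error $\opt+\eps$, with respect to all $\gamma$-spectrally independent, $b$-unbiased distributions. Its time and sample complexity are
\[
\exp\Big(\big(\log(ns/\eps)/b\big)^{O(\gamma^2\Delta^2)}\Big).
\]
\end{theorem}

To our knowledge, this is the first universal tester-learner for circuits over a non-parametric family of marginals, even for depth two. Under a cryptographic assumption, quasi-polynomial time is already necessary for the uniform distribution, with no noise and no testing \cite{Kha93}.

With constant $\gamma$ and $b$, the family contains Ising models of bounded width (the $\ell_1$ norm of the couplings and field at a vertex) that satisfy, with constant slack, Dobrushin's condition \cite{BCC22}, tree uniqueness at bounded degree \cite{CLV20}, or the spectral condition of \cite{EKZ22}. It is far larger than any class of graphical models. Multiplying a density by an arbitrary function with values in $[1,2]$ and renormalizing changes $\gamma$ and $b$ by constant factors only. Learning the marginal in total variation therefore takes $2^{\Omega(n)}$ samples, so one cannot learn it first and then run a tailored tester.

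A footnote in \cite{GKSV23} describes a general route to universality, and judges it to be very difficult: decide whether the low-degree moments of the data agree with those of \emph{some} member of the family. We solve a relaxed form of this problem on the hypercube.

\begin{theorem}[Universal Moment Tester; formally stated as Proposition~\ref{prop:learn} and Theorem~\ref{thm:moment}]
Erase each coordinate of each example independently with probability $p$. There is a tester with running time $\exp((\gamma k\log(n/\delta)/(bp))^{O(\gamma)})$ that builds a samplable distribution $\nu$ and has the following guarantees.
\begin{specs}
\item If it accepts, then $\nu$ matches the degree-$k$ moments of the erased sample up to $\delta$. Moreover, $\nu$ has correlations bounded by $\gamma+2$, and bounded biases, under all but a $\delta$ fraction of the pinnings of each size.
\item If the marginal is $\gamma$-spectrally independent and $b$-unbiased, then it accepts, and $\nu$ is within total variation $\delta$ of the erased marginal.
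\end{specs}
\end{theorem}

\paragraph{Technical Overview}
One structural statement is used for both completeness and soundness (Proposition~\ref{prop:ltg}). Suppose that a distribution has bounded correlations under almost all pinnings. If a function is close to a low-degree polynomial after a random restriction, then it is close to a low-degree polynomial globally. Allowing exceptional pinnings is essential, because a tester can inspect only random ones.

For completeness we must learn the erased marginal, and it is enough to learn the posterior mean of one coordinate given a random subset of the others. We bound the high-order discrete derivatives of this posterior mean, using the fact that pinning a coordinate acts as a derivative in the external field divided by a marginal probability. These bounds make the posterior mean low-degree after a random restriction (Lemma~\ref{lem:posterior}), and so globally. Polynomial regression then gives a model that generates the coordinates one at a time, in any order.

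On arbitrary data the regression guarantees nothing, and the predictions of the model need not be the conditional probabilities of any distribution. However, we can compute the probability that the model assigns to a string in any given order. If this probability barely depends on the order, then the predictions are close to the true conditional probabilities of the model's own output. Its spectral independence can then be checked by computing eigenvalues along sampled runs (Lemma~\ref{lem:certify}).

For soundness, a switching lemma and Proposition~\ref{prop:ltg} show that circuits are low-degree under every certified model. Braverman's argument \cite{Bra10} transfers this to all distributions with the same low-degree moments, including the erased data. Finally we must undo the erasures, although we have no model for the erased values. We view an erased string as a random restriction. The decision tree that the switching lemma produces from this restriction is itself computed by a constant-depth circuit of quasi-polynomial size. Approximating \emph{that} circuit on erased data approximates the original circuit on unerased data (Lemma~\ref{lem:unerase}).

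\paragraph{Related Work}
Linial, Mansour and Nisan \cite{LMN93} learned $\mathsf{AC}^0$ under the uniform distribution, and $L_1$ regression \cite{KKMS08} makes their result agnostic. Gollakota, Klivans and Kothari \cite{GKK23} made it testable for the uniform target, using moment matching and Braverman's theorem \cite{Bra10}. Some condition on the target is needed: two distributions can agree on all moments of degree $\Omega(\sqrt n)$ and still be distinguished by an OR gate \cite{BIVW16}. In the continuous setting, the certificates of \cite{KS17} used in \cite{GKSV23} are now available for all log-concave distributions \cite{Sto26,BKL26}. They concern linear forms and do not apply to circuits.

The closest work on correlated inputs is by Chandrasekaran, Gaitonde, Moitra and Vasilyan \cite{CGMV26}, who obtain low-degree approximations and learning algorithms beyond product measures when the marginal is promised to be well-behaved. We claim no novelty for low-degree approximation of circuits under such a promise. Our contribution is to certify it from samples.

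Spectral independence is due to Anari, Liu and Oveis Gharan \cite{ALO20}, its relation to the Poincar\'e inequality is studied in \cite{AJK24}, and unbiasedness is the condition used in \cite{KM17}. The proof of Proposition~\ref{prop:ltg} combines the comparison of up and down walks from \cite{KO20,AL20} with a monotonicity argument for Rayleigh quotients in the style of Klartag and Putterman \cite{KP23}. Bizeul and Klartag have announced a related approximation theorem for strongly log-concave measures (see \cite[Appendix A]{LMV26}). Our bound on derivatives in the external field adapts the iterated Poincar\'e argument of \cite{KS17}, and such derivatives are also central in \cite{BKL26}. Models that generate coordinates in any order go back at least to \cite{UML14}.

Unbiasedness excludes models with hard constraints, such as the hard-core model, and we leave these open. We have not optimized the exponents.

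\section{Preliminaries}

\paragraph{Notation and Terminology}
We write $C$ for a sufficiently large universal constant, which may change between statements. Throughout, $n\ge2$, $\gamma\ge1$, and $b$ and all accuracy parameters lie in $(0,1/2]$. ``With high probability'' means with probability at least $0.999$; larger samples boost this in the usual way. Circuits have unbounded fan-in AND and OR gates and free negations. Over a general alphabet, their inputs are the literals $[z_i=a]$.

A \emph{pinning} $\rho$ is a set of pairs $e=(i,a)$ that assigns values to distinct coordinates. The other coordinates are \emph{free}. We write $\rho+e$ for an extension, $z_S$ for the pinning given by the string $z$ on the set $S$, and $\one_\rho(z)$ for the indicator that $z$ agrees with $\rho$. A \emph{polynomial of degree $k$ and weight $B$} is a sum $\sum_{|\tau|\le k}c_\tau\one_\tau$ with $\sum_\tau|c_\tau|\le B$. Two distributions \emph{$(k,\delta)$-match} if the expectations of $\one_\tau$ under them differ by at most $\delta$ whenever $|\tau|\le k$. A \emph{$\kappa$-random} set contains each coordinate independently with probability $\kappa$.

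Let $\Sigma=\{0,1,*\}$. For a distribution $\mu$ on $\cube$, let $\mu_p$ be the distribution on $\Sigma^n$ obtained by replacing the coordinates in an independent $p$-random set by $*$. For distributions on $\Sigma^n$, the symbol $*$ is an ordinary value, and a coordinate may be pinned to it. Given $p$ and $b$, put
\[
w(*)=p,\qquad w(0)=w(1)=\tfrac{1-p}2,\qquad w(\tau)=\prod_{(i,a)\in\tau}w(a),\qquad \omega=b\min_{a\in\Sigma}w(a).
\]

\paragraph{Definitions and Distributional Assumptions}
We first define the family that our tester must accept.

\begin{definition}[Nice Distributions]\label{def:nice}
A distribution on a finite product space is \emph{$\gamma$-correlated} if
\[
\var\Big(\sum_i\phi_i(x_i)\Big)\le\gamma\sum_i\var(\phi_i(x_i))\qquad\text{for all functions }\phi_1,\dots,\phi_n.
\]
It is \emph{$\gamma$-spectrally independent} if it is $\gamma$-correlated conditionally on every pinning of positive probability. A distribution on $\cube$ is \emph{$(\gamma,b)$-nice} if it is $\gamma$-spectrally independent and $b$-unbiased.
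\end{definition}

Niceness is preserved by pinning and by deleting coordinates. The Poincar\'e inequality for Glauber dynamics states that $\var f\le\gamma\sum_i\ex\var(f\mid x_{-i})$ for all $f$. Applied to $f=\sum_i\phi_i(x_i)$, it shows that the distribution is $\gamma$-correlated. So an unbiased distribution is nice if all its pinnings satisfy this inequality.

The next definition describes what our tester certifies.

\begin{definition}[Regular Distributions]\label{def:regular}
Let $\nu$ be a distribution on $\Sigma^n$. A pinning $\rho$ of positive probability is \emph{good} if $\nu(\cdot\mid\rho)$ is $\gamma$-correlated and
\[
b\,w(a)\le\nu(z_i=a\mid\rho)\le3w(a)\qquad\text{for all free $i$ and all }a\in\Sigma.
\]
We call $\nu$ \emph{$(\gamma,b,p,\delta)$-regular} if, for every $j<n$, the pinning $z_S$ is good with probability at least $1-\delta$ over $z\sim\nu$ and an independent uniform set $S$ of size $j$.
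\end{definition}

\begin{proposition}[Erased Nice Distributions are Regular]\label{prop:erased}
If $\mu$ is $(\gamma,b)$-nice and $0<p<1$, then $\mu_p$ is $(\gamma,b,p,0)$-regular.
\end{proposition}
\begin{proof}
Pinning the erased string $z$ pins the underlying string $x$ on the unerased coordinates, which gives the bounds on marginals. Under such a pinning the free $z_i$ are independent given $x$. Hence, conditionally on the pinning,
\[
\var\Big(\sum_i\phi_i(z_i)\Big)=\sum_i\ex\var(\phi_i\mid x_i)+\var\Big(\sum_i\ex[\phi_i\mid x_i]\Big)\le\gamma\sum_i\var(\phi_i).\qedhere
\]
\end{proof}

We use regularity mainly through the following statement, proved in Appendix~\ref{app:ltg}.

\begin{proposition}[From Local to Global Low Degree]\label{prop:ltg}
Let $\nu$ be $(\gamma,b,p,\delta)$-regular, $z\sim\nu$ and $g:\Sigma^n\to[0,1]$. Let $\kappa,\zeta\in(0,1/2]$ and $B\ge1$. Let $\xi$ be a random variable, independent of $z$, that determines a $\kappa$-random set $R$. Suppose that $\xi$ and $z_{[n]\setminus R}$ determine a polynomial $Q$ of degree $r$ and weight $B$ such that $\ex(g(z)-Q(z))^2\le\zeta^2$. Put
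\[
K=\big\lceil(C/\kappa)^{2\gamma+1}\log(2^rB/\zeta)\big\rceil.
\]
If $\delta\le(\omega/n)^{CK}$, then some polynomial $P$ of degree $K$ and weight $(n/\omega)^{CK}$ has $\ex_\nu(g-P)^2\le2\zeta$.
\end{proposition}

\section{Universal Testers}\label{sec:testers}

The algorithms in this section do not use labels and do not depend on the concept class. Fix $p\le1/3$.

A \emph{model} $q$ assigns a distribution $q(\cdot\mid i,\rho)$ on $\Sigma$ to each pinning $\rho$ of $\Sigma^n$ and each free coordinate $i$, subject to $2b\,w(a)\le q(a\mid i,\rho)\le2w(a)$. Generating the coordinates in the order $\pi$ gives the distribution
\[
q_\pi(z)=\prod_{j=1}^n q\big(z_{\pi(j)}\mid\pi(j),z_{\{\pi(1),\dots,\pi(j-1)\}}\big).
\]
Orders are always uniformly random. The \emph{output distribution} of the model is $\nu_q=\ex_\pi q_\pi$. We say that $q$ is \emph{$\alpha$-accurate} for $\nu$ if $\ex_\pi\tv(q_\pi,\nu)\le\alpha$. Equivalently, the pair $(\pi,z)$ with $z\sim q_\pi$ is within total variation $\alpha$ of the independent pair $(\pi,z)$ with $z\sim\nu$. In that case $\tv(\nu_q,\nu)\le\alpha$.

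\subsection{Learning a Model of the Erased Marginal}

The next lemma says that a posterior mean depends on a sparse set of observations in a low-degree way. Its proof is in Appendix~\ref{app:posterior}.

\begin{lemma}[Posterior Means are Locally Low-Degree]\label{lem:posterior}
Let $\mu$ be $(\gamma,b)$-nice, $f:\cube\to[0,1]$, $r\ge1$ and $u\le(b/(C\gamma r))^{12}$. Draw $x\sim\mu$, and let $\sigma\in\Sigma^n$ equal $x$ on a $u$-random set and $*$ elsewhere. Then some polynomial $Q$ of degree $r$ and weight $(5n)^{r^2}$ satisfies
\[
\ex\big(\ex[f(x)\mid\sigma]-Q(\sigma)\big)^2\le4^{-r}.
\]
\end{lemma}

\begin{proposition}[Learning Erased Nice Distributions]\label{prop:learn}
There is an algorithm that, given $\gamma,b,p,\alpha$ and samples from any distribution $\mu$ on $\cube$, outputs a model $q$. Its sample complexity, its running time and the time to evaluate $q$ are $\exp((\gamma\log(n/\alpha)/(bp))^{O(\gamma)})$. If $\mu$ is $(\gamma,b)$-nice, then with high probability $q$ is $\alpha$-accurate for $\mu_p$.
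\end{proposition}
\begin{proof}
Put $\zeta=\alpha^2/(3n^3)$ and $r=\lceil\log_2(1/\zeta)\rceil$. Fix $i\in[n]$ and $1\le j<n$, and define $p_j\ge p$ by $1-p_j=(1-p)j/(n-1)$. Let $z$ be $x_{-i}$ erased at rate $p_j$, and let $g(z)=\ex[x_i\mid z]$.

We first show that $g$ is close to a low-degree polynomial when $\mu$ is nice. Let $R$ be a $\kappa$-random set, where $\kappa=p(b/(C\gamma r))^{12}$. Condition on the set $V$ of unerased coordinates outside $R$, and on $x_V$. The rest of $x_{-i}$ is then nice, and each of its coordinates is unerased independently with probability
\[
u=\frac{\kappa(1-p_j)}{p_j+\kappa(1-p_j)}\le\frac\kappa p.
\]
Apply Lemma~\ref{lem:posterior} to this pinned distribution, with $f=\ex[x_i\mid x_{-i}]$. It gives a polynomial $Q$, determined by $R$ and the entries of $z$ outside $R$, with $\ex(g-Q)^2\le\zeta^2$. By Propositions~\ref{prop:erased} and~\ref{prop:ltg}, $g$ is within mean squared error $2\zeta$ of a polynomial of degree $K=(\gamma\log(n/\alpha)/(bp))^{O(\gamma)}$. Since $1-p_j\ge1/(2n)$, its weight is at most $W=(n/(bp))^{O(K)}$.

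The algorithm regresses $x_i$ on $z$ by least squares, over polynomials of degree $K$ and weight $W$. This is a convex problem with a bounded loss, so $\poly(n^K,W,1/\zeta)$ samples and time give excess risk $\zeta$ for all $i,j$ at once, with high probability. Let $g_{ij}$ be the result, clipped to $[b,1-b]$. If $\mu$ is nice, then $\ex(g_{ij}-g)^2\le3\zeta$. For $j=0$, let $g_{i0}$ be the clipped empirical mean of $x_i$.

For a pinning $\rho$ of size $j$, let $\bar\rho$ be the string obtained by writing $*$ in its free coordinates other than $i$. Set
\[
q(*\mid i,\rho)=p,\qquad q(1\mid i,\rho)=(1-p)g_{ij}(\bar\rho),\qquad q(0\mid i,\rho)=(1-p)(1-g_{ij}(\bar\rho)).
\]
This is a model for every $\mu$.

Now let $\mu$ be nice, and let $\rho$ be a draw from $\mu_p$ restricted to a set $S\subseteq[n]\setminus\{i\}$. If $S$ is $j/(n-1)$-random, then $\bar\rho$ has the law of $z$ above. Such a set has size exactly $j$ with probability at least $1/n$. So for a uniform set of size $j$, the expected total variation between $q(\cdot\mid i,\rho)$ and the true conditional law is at most $\sqrt{3n\zeta}$. Summing over the $n$ steps gives accuracy $n\sqrt{3n\zeta}=\alpha$.
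\end{proof}

\subsection{Certifying the Model}

\begin{lemma}[Regularity Tester]\label{lem:certify}
Let $\alpha=\delta\omega^2/(Cn^3)$. There is a tester that, given $\gamma,b,p,\delta$ and a model $q$, uses $\poly(1/\alpha)$ time and evaluations of $q$, and satisfies the following with high probability.
\begin{specs}
\item If it accepts, then $\nu_q$ is $(\gamma+2,b,p,\delta)$-regular.
\item If $q$ is $\alpha$-accurate for some $(\gamma,b,p,0)$-regular distribution, then it accepts.
\end{specs}
\end{lemma}
\begin{proof}
Fix a distribution $\nu$ of full support and a pinning $\rho$. For pairs $e=(i,a)$ and $e'=(i',a')$ on free coordinates, let $m_e$ and $m_{ee'}$ be the conditional probabilities of $e$ and of $\{e,e'\}$. Define
\[
\Psi_\nu(\rho)_{ee'}=\frac{m_{ee'}-m_em_{e'}}{\sqrt{m_em_{e'}}}\quad\text{if }i\ne i',\qquad\Psi_\nu(\rho)_{ee'}=0\quad\text{if }i=i'.
\]
On the vector $(\sqrt{m_e}\,\phi_i(a))_e$ this quadratic form equals $\sum_{i\ne i'}\cov(\phi_i,\phi_{i'})$. So $\nu(\cdot\mid\rho)$ is $\gamma$-correlated exactly when $\lambda_{\max}(\Psi_\nu(\rho))\le\gamma-1$. Define $\Psi_q(\rho)$ by the same formula with
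\[
m_e=q(a\mid i,\rho),\qquad m_{ee'}=q(a\mid i,\rho)\,q(a'\mid i',\rho+e),
\]
and then take the symmetric part. The tester has two steps, both carried out by sampling from the model.
\begin{enumerate}
\item Estimate $\ex_{\pi,\pi'}\tv(q_\pi,q_{\pi'})=\ex_{\pi,\pi'}\ex_{z\sim q_\pi}(1-q_{\pi'}(z)/q_\pi(z))_+$ to within $\alpha$. \textbf{Reject} if the estimate exceeds $3\alpha$.
\item For each $j<n$, let $\rho$ consist of the first $j$ values generated in a random order. Estimate $\pr[\lambda_{\max}(\Psi_q(\rho))>\gamma]$ to within $\delta/8$. \textbf{Reject} if some estimate exceeds $\delta/4$, and otherwise \textbf{accept}.
\end{enumerate}
Assume that all estimates are this accurate.

Suppose that $q$ is $4\alpha$-accurate for some $\nu$. Compare the two joint laws of $(\pi,z)$ conditionally on the first $j$ steps. On average, the conditional laws are within total variation $8\alpha$. Under both, the next two coordinates are uniform among the free ones (there is only one if $j=n-1$). Put $\vartheta=100n^2\alpha/\delta$. By Markov's inequality, with probability at least $1-0.08\delta$ over a pinning $\rho$ of size $j$ drawn from $\nu$, all the numbers $m_e,m_{ee'}$ for $\nu$ are within $\vartheta$ of those for $q$. We have $\vartheta\le\omega$, and the matrix entries differ by $O(\vartheta/\omega^2)=O(1/(Cn))$. On this event, therefore,
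\begin{equation}\label{eq:tables}
b\,w(a)\le\nu(z_i=a\mid\rho)\le3w(a)\quad\text{for all free $i$ and all $a$},\qquad\|\Psi_\nu(\rho)-\Psi_q(\rho)\|_{\mathrm{op}}\le1.
\end{equation}

For (a), step 1 and convexity show that $q$ is $4\alpha$-accurate for $\nu=\nu_q$. By step 2, $\lambda_{\max}(\Psi_q(\rho))\le\gamma$ except with probability $3\delta/8+4\alpha$ under $\nu$. Together with \eqref{eq:tables}, this makes $\rho$ good, with parameter $\gamma+2$, with probability at least $1-\delta$.

For (b), the quantity in step 1 is at most $2\alpha$ by the triangle inequality. By \eqref{eq:tables}, each probability in step 2 is at most $0.08\delta+\alpha\le\delta/8$.
\end{proof}

\subsection{Universal Tester for Low-Degree Moments}

\begin{theorem}[Universal Moment Tester]\label{thm:moment}
There is $N=\exp((\gamma k\log(n/\delta)/(bp))^{O(\gamma)})$ and a tester with the following guarantees. It receives $\gamma,b,p,k,\delta$ and at least $N$ i.i.d.\ samples from a distribution $\mu$ on $\cube$, with empirical distribution $\hat\mu$. It runs in time polynomial in the sample size, and with probability at least $0.995$:
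\begin{specs}
\item If it accepts, then $\hat\mu_p$ and some $(\gamma+2,b,p,\delta)$-regular distribution $(k,\delta)$-match.
\item If $\mu$ is $(\gamma,b)$-nice, then it accepts.
\end{specs}
\end{theorem}
\begin{proof}
The tester does the following.
\begin{enumerate}
\item Learn a model $q$ by Proposition~\ref{prop:learn}, with $\alpha$ as in Lemma~\ref{lem:certify}.
\item Run the tester of Lemma~\ref{lem:certify} on $q$, and \textbf{reject} if it does.
\item For all $|\tau|\le k$, compute $\ex_{\hat\mu_p}\one_\tau$ exactly and estimate $\ex_{\nu_q}\one_\tau$ to within $\delta/4$. \textbf{Reject} if some difference exceeds $3\delta/4$, and otherwise \textbf{accept}.
\end{enumerate}
Part (a) holds for the distribution $\nu_q$. If $\mu$ is nice, then step 2 passes by Propositions~\ref{prop:erased} and~\ref{prop:learn}. Step 3 passes because $\tv(\nu_q,\mu_p)\le\alpha\le\delta/4$, and because $\hat\mu_p$ and $\mu_p$ $(k,\delta/4)$-match by Hoeffding's inequality.
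\end{proof}

\section{Universal Tester-Learners for Constant-Depth Circuits}

\begin{theorem}[Universal Tester-Learner for Constant-Depth Circuits]\label{thm:main}
Let $\mathcal C$ be the class of circuits on $\cube$ of size at most $s$ and depth at most $\Delta$. For all $\gamma\ge1$ and $b,\eps\in(0,1/2]$, there is a universal tester-learner for $\mathcal C$ with error $\opt+\eps$, with respect to the family of all $(\gamma,b)$-nice distributions. Its time and sample complexity are $\exp((\log(ns/\eps)/b)^{O(\gamma^2\Delta^2)})$.
\end{theorem}

We begin with a version of H\aa stad's switching lemma \cite{Has86} for regular distributions. Order all pinnings lexicographically, and view a DNF as a set of pinnings, its \emph{terms}. The \emph{canonical tree} of a DNF under a pinning $\rho$ repeats the following step. It selects the first term that is not contradicted by $\rho$ or by the answers so far. If there is none, it outputs $0$. If all coordinates of the term have been assigned, it outputs $1$. Otherwise it queries all unassigned coordinates of the term, in increasing order. We identify each leaf with the pinning formed by its answers.

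Consider a circuit of depth $\Delta$, an integer $t$, and pinnings $\rho_1\subseteq\dots\subseteq\rho_\Delta$. The \emph{switching process} gives each gate a set of labeled leaves, from the bottom up. A literal receives the leaves of the tree that queries its coordinate. Write a gate $v$ at level $j$ as an OR with possibly negated inputs and output. Let $F_v$ be the DNF whose terms are those leaves of the inputs of $v$ that make this OR true. Then $v$ receives the leaves of depth less than $t$ of the canonical tree of $F_v$ under $\rho_j$, labeled by the resulting value of $v$. The process \emph{fails} if one of these trees has a path with $t$ queries. If it does not fail, then by induction the leaves of each gate compute that gate on all inputs that agree with $\rho_\Delta$.

We obtain the pinnings from a string $z\in\Sigma^n$ and i.i.d.\ labels $\ell_1,\dots,\ell_n$ independent of $z$. Each coordinate has a \emph{stage}, and $\rho_j$ pins coordinate $i$ to $z_i$ if its stage is at most $j$. We need two schedules.
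\begin{enumerate}[label=(\Roman*)]
\item \emph{Circuits on $\Sigma^n$.} Let $p\le1/3$ and $\beta=bp/(72t)$. Labels lie in $\{1,\dots,\Delta,\infty\}$, with $\pr[\ell_i>j]=\beta^j$ for $j\le\Delta$. The stage of $i$ is $\ell_i$.
\item \emph{Circuits on $\cube$.} Let $\beta=b/(288t)$ and $p=\beta^\Delta$. Labels lie in $\{1,\dots,\Delta\}$, with $\pr[\ell_i>j]=\beta^j$ for $j<\Delta$. The stage of $i$ is $\ell_i$ if $z_i\ne*$, and $\infty$ if $z_i=*$.
\end{enumerate}

\begin{lemma}[Switching under Regular Distributions]\label{lem:switch}
Let $\nu$ be $(\gamma,b,p,\delta)$-regular, $z\sim\nu$ and $t\le n$. Under either schedule, the switching process for a circuit of size $s$ fails with probability at most $s2^{-t}+\delta(n^2/\omega)^t$.
\end{lemma}
\begin{proof}
We use Razborov's encoding argument in its weighted form (see \cite{Tha22}). Call $z$ \emph{smooth} if, for every set $A$ of size $t$ and every $z'$ that agrees with $z$ outside $A$,
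\[
\nu(z)\le(3/b)^t\,\nu(z')\,w(z_A)/w(z'_A).
\]
By Lemma~\ref{lem:multisite} with $j=n-t$, and a union bound over $A$, the string $z$ is smooth except with probability $\delta(n^2/\omega)^t$.

Give the state $(a,l)$ of a coordinate the weight $w(a)\pr[\ell_i=l]$. Fix $j\le\Delta$, and divide the total weight of the states of stage greater than $j$ by the weight of any one state of stage $j$. This ratio is at most $2\beta/p$ in schedule (I), and at most $8\beta$ in schedule (II). In both cases it is at most $b/(36t)$.

Fix a gate $v$ at level $j$. Suppose that $z$ is smooth and that, for $(z,\ell)$, the tree of $v$ has a path with $t$ queries. Take the first such path, and let $A$ be the set of its first $t$ queries. They fall into blocks $A_1,\dots,A_m$, made for selected terms $T_1,\dots,T_m$. Define $(z',\ell')$ by giving each coordinate in $A_i$ the label $j$ and the value required by $T_i$. As advice, record for each query its position in its term, its answer on the path, and whether it ends a block. Terms have size at most $t$, so there are at most $(6t)^t$ advice strings.

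The pair $(z',\ell')$ and the advice determine $A$. Indeed, $\rho_1,\dots,\rho_{j-1}$ have not changed, so $F_v$ is known. The first term not contradicted by the new $\rho_j$ is $T_1$, and the advice then identifies $A_1$. After the values on $A_1$ are replaced by the recorded answers, the first term not contradicted is $T_2$, and so on.

Outside $A$, the pairs $(z,\ell)$ and $(z',\ell')$ agree. On $A$, all stages of $(z,\ell)$ exceed $j$. So the pairs $(z,\ell)$ with a given image and given advice have total probability at most $(3/b)^t(b/(36t))^t\pr[z',\ell']$. Summing over images and advice gives $2^{-t}$. A union bound over the gates completes the proof.
\end{proof}

\begin{lemma}[Circuits under Moment Matching]\label{lem:fool}
Let $p\le1/3$ and $L=\log_2(ns/\eps)$. There is an explicit $k=(L^\Delta/(bp))^{O(\gamma\Delta)}$ such that the following holds if $k\le n$. Let $\nu$ be $(\gamma,b,p,e^{-k})$-regular, and suppose that $\nu'$ and $\nu$ $(k,e^{-k})$-match. Then for every circuit $g$ on $\Sigma^n$ of size $s$ and depth $\Delta$:
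\begin{specs}
\item $|\ex_\nu g-\ex_{\nu'}g|\le\eps$;
\item some polynomial $P$ of degree $k$ has $\ex_{\nu'}|g-P|\le\eps$.
\end{specs}
\end{lemma}
\begin{proof}
We follow Braverman \cite{Bra10}, with Proposition~\ref{prop:ltg} in place of Fourier concentration. Let $\eps_1=\eps^2/25$, and apply Proposition~\ref{prop:brav} to $g$ and the distribution $(\nu+\nu')/2$. We get a polynomial $P_0$ of weight $W=\exp(L^{O(\Delta)})$ and a circuit $E$ such that $P_0=g$ wherever $E=0$, and $E=1$ has probability at most $\eps_1$ under both $\nu$ and $\nu'$.

We approximate $E$ under $\nu$. Let $\zeta=\eps_1/(2W^2)$. Run the switching process for $E$ under schedule (I), with $t=L^{O(\Delta)}$ so large that Lemma~\ref{lem:switch} bounds the failure probability by $\zeta^2$. Let $Q$ be the sum of the indicators of the $1$-leaves of the output gate. It has degree $t$ and weight $3^t$, takes values in $\{0,1\}$, and equals $E(z)$ at $z$ unless the process fails. It is determined by the labels and by $z$ outside $R=\{i:\ell_i=\infty\}$, and $R$ is $\kappa$-random with $\kappa=(bp/t)^{O(\Delta)}$. Proposition~\ref{prop:ltg} gives a polynomial $\tilde E$ with $\ex_\nu(E-\tilde E)^2\le\eps_1/W^2$. Its degree and the logarithm of its weight are $(L^\Delta/(bp))^{O(\gamma\Delta)}$.

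Put
\[
g'=g\vee E,\qquad P=P_0(1-\tilde E),\qquad \Lambda=2P-P^2.
\]
Choose $k$ large enough that $\delta=e^{-k}$ meets the requirements of the previous paragraph, and that $\Lambda$ has degree at most $k$ and weight at most $\eps_1e^k$. Then $|\ex_\nu\Lambda-\ex_{\nu'}\Lambda|\le\eps_1$.

If $g'=0$ then $P=0$, so $g'-\Lambda=(g'-P)^2\ge0$ everywhere. Also $g'-P=E+P_0(\tilde E-E)$, so $\ex_\nu(g'-P)^2\le4\eps_1$. Therefore
\[
\ex_{\nu'}\Lambda\ge\ex_\nu g-5\eps_1\qquad\text{and}\qquad\ex_{\nu'}g\ge\ex_{\nu'}g'-\eps_1\ge\ex_\nu g-6\eps_1.
\]
The same argument for $1-g$ gives $|\ex_\nu g-\ex_{\nu'}g|\le6\eps_1$, which proves (a). It follows that $\ex_{\nu'}(g'-P)^2=\ex_{\nu'}g'-\ex_{\nu'}\Lambda\le12\eps_1$. Hence $\ex_{\nu'}|g-P|\le\eps_1+\sqrt{12\eps_1}\le\eps$.
\end{proof}

We now return from erased strings to the original data, on which nothing is assumed.

\begin{lemma}[Undoing the Erasures]\label{lem:unerase}
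Let $t=\lceil\log_2(2s/\eps)\rceil$ and $p=(b/(288t))^\Delta$. There is an explicit $k=(\log(ns/\eps)/b)^{O(\gamma\Delta^2)}$ such that the following holds if $k\le n$. Let $\hat\mu$ be any distribution on $\cube$ such that $\hat\mu_p$ and some $(\gamma,b,p,e^{-k})$-regular distribution $\nu$ $(k,e^{-k})$-match. Then for every circuit $f$ on $\cube$ of size $s$ and depth $\Delta$, some polynomial $P$ of degree $k+t$ has $\ex_{\hat\mu}|f-P|\le3\eps$.
\end{lemma}
\begin{proof}
Run the switching process for $f$ under schedule (II). For $k$ as large as stated, Lemma~\ref{lem:switch} bounds the failure probability under $\nu$ by $\eps$. By averaging, fix labels for which this bound holds. Let $\Fail(z)$ indicate failure, and let $\Leaf_\tau(z)$ indicate that $\tau$ is a $1$-leaf of the output gate.

These predicates are computed by circuits on $\Sigma^n$ of depth $O(\Delta)$ and size $(sn)^{O(t^2)}$. To see this, suppose that the leaf predicates for the inputs of a gate $v$ have been computed. Each predicate ``$\tau$ is a term of $F_v$'' is an OR of them. A path of length at most $t$ in the canonical tree has a transcript, which lists at most $t+1$ selected terms together with the queries and answers. There are $n^{O(t^2)}$ possible transcripts. A transcript is valid if at each of its steps:
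\begin{itemize}[nosep]
\item the selected term is in $F_v$ and is not contradicted;
\item every earlier pinning of size at most $t$ is absent from $F_v$ or is contradicted; and
\item the listed queries are the unassigned coordinates of the selected term (an initial segment of them in the last step).
\end{itemize}
Each condition is a constant-depth formula in the term predicates and the literals of $z$. So is the condition that the path ends in a leaf with a given label. Taking ORs over transcripts gives the leaf and failure predicates for $v$, at constant additional depth.

Apply Lemma~\ref{lem:fool} to these circuits with accuracy $\eps/(2n+1)^t$. The resulting $k$ has the stated size. Let $x\sim\hat\mu$, and let $z\sim\hat\mu_p$ be its erasure. By part (a), $\pr[\Fail(z)]\le2\eps$. The sum $\sum_\tau\Leaf_\tau(z)\one_\tau(x)$ is always $0$ or $1$. It equals $f(x)$ unless $\Fail(z)$ holds, because $x$ agrees with $\rho_\Delta$. It has at most $(2n+1)^t$ terms. Replacing each $\Leaf_\tau$ by the polynomial $P_\tau$ from part (b) therefore gives
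\[
\ex\Big|f(x)-\sum_\tau P_\tau(z)\one_\tau(x)\Big|\le3\eps.
\]
Let $P(x)=\sum_\tau\ex[P_\tau(z)\mid x]\,\one_\tau(x)$. This has degree at most $k+t$, and Jensen's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We achieve error $\opt+5\eps$, which suffices after rescaling $\eps$. Take $t,p,k$ from Lemma~\ref{lem:unerase}, with $\gamma+2$ in place of $\gamma$. If $k>n$, accept and minimize the empirical error over all Boolean functions, using $\poly(2^n/\eps)$ samples and time. Otherwise the algorithm is as follows.
\begin{enumerate}
\item Draw a labeled sample $S$ that is large enough for Theorem~\ref{thm:moment} with $\delta=e^{-k}$, and has size at least $(n^{k+t}/\eps)^C$. Let $\hat\mu$ be its empirical marginal.
\item Run the tester of Theorem~\ref{thm:moment}, and \textbf{reject} if it does.
\item By linear programming, find a polynomial $P$ of degree $k+t$ that minimizes $\ex_S|P(x)-y|$.
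\item \textbf{Accept}, and output $h(x)=\one[P(x)\ge\theta]$ for the threshold $\theta$ of least error on $S$.
\end{enumerate}
The time and sample complexity are $\exp((\gamma k\log n/(bp))^{O(\gamma)})=\exp((\log(ns/\eps)/b)^{O(\gamma^2\Delta^2)})$.

\paragraph{Soundness.}
Fix $f\in\mathcal C$ with error $\opt$. With probability at least $0.99$, three events hold. Part (a) of Theorem~\ref{thm:moment} holds. The circuit $f$ has error at most $\opt+\eps$ on $S$. And, by the VC bound, the true and empirical errors of every threshold of a polynomial of degree $k+t$ differ by at most $\eps$.

If the tester accepts, then Lemma~\ref{lem:unerase} applies to $\hat\mu$ and $f$, so $\ex_S|P(x)-y|\le\opt+4\eps$. As in \cite{KKMS08}, a uniformly random threshold in $[0,1]$ has expected error at most $\ex_S|P(x)-y|$ on $S$. The best threshold does at least as well, so $h$ has true error at most $\opt+5\eps$.

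\paragraph{Completeness.}
Only step 2 can reject. It accepts every $(\gamma,b)$-nice marginal with probability at least $0.99$, by part (b) of Theorem~\ref{thm:moment}.
\end{proof}

\appendix

\section{Technical Lemmas}

\begin{lemma}[Pinning Several Coordinates]\label{lem:multisite}
Let $\nu$ be $(\gamma,b,p,\delta)$-regular and $j+t\le n$. Draw $z\sim\nu$ and a uniform set $S$ of size $j$. With probability at least $1-\delta(n/\omega)^t$, every pinning $\tau$ of $t$ coordinates outside $S$ satisfies
\[
b^tw(\tau)\le\nu(\tau\mid z_S)\le3^tw(\tau).
\]
\end{lemma}
\begin{proof}
If the conclusion fails, then by the chain rule there is a shortest sequence $e_1,\dots,e_l$, with $0\le l<t$, such that $z_S+e_1+\dots+e_l$ is not good. All shorter extensions are good. So revealing $l$ more coordinates in random order produces this sequence with conditional probability at least $(\omega/n)^l$. By regularity at size $j+l$, the shortest length equals $l$ with probability at most $\delta(n/\omega)^l$. Now sum over $l<t$.
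\end{proof}

\begin{proposition}[Polynomials with an Error Indicator \cite{Bra10}]\label{proposition:braverman}\label{prop:brav}
Let $g$ be a circuit on $\Sigma^n$ of size $s$ and depth $\Delta$, let $\nu$ be any distribution on $\Sigma^n$, and let $L=\log_2(ns/\eps)$. There are a polynomial $P_0$ of degree $L^{O(\Delta)}$ and weight $\exp(L^{O(\Delta)})$, and a circuit $E$ of depth $O(\Delta)$ and size $\exp(L^{O(\Delta)})$, such that $\pr_\nu[E=1]\le\eps$ and $P_0(z)=g(z)$ whenever $E(z)=0$.
\end{proposition}

Braverman states this for Boolean inputs, with a bound on $\|P_0\|_\infty$ in place of the weight. We apply it to the $3n$ literals. A multilinear polynomial of degree $r$ on $\{0,1\}^{3n}$ has coefficients at most $2^r\|P_0\|_\infty$, which gives the weight bound.

For $g:\Sigma^n\to\R$ and $e=(i,a)$ with $a\in\{0,1\}$, define
\[
\partial_eg(\sigma)=g(\sigma^{i\gets a})-g(\sigma^{i\gets*}).
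\]
These operators commute, and the product of two of them on the same coordinate is zero.

\begin{lemma}[Poincar\'e Inequality for Sparse Observations]\label{lem:poincare}
Let $x$ be drawn from a $\gamma$-spectrally independent distribution on $\cube$, and let $u\le1/(4\gamma)$. Let $\sigma$ equal $x$ on a $u$-random set and $*$ elsewhere. Then $\var g(\sigma)\le2u\sum_e\ex(\partial_eg(\sigma))^2$ for all $g$.
\end{lemma}
\begin{proof}
Let $f(x)$ have mean zero, and let $\phi_i=\ex[f\mid x_i]$. Then
\[
\sum_i\ex\phi_i^2=\ex\Big[f\sum_i\phi_i\Big]\le\|f\|_2\Big(\gamma\sum_i\ex\phi_i^2\Big)^{1/2}.
\]
So $\sum_i\var\ex[f\mid x_i]\le\gamma\var f$, and the same holds under every pinning. Let $V(u)=\var\ex[f\mid\sigma]$. Differentiating the inclusion probabilities one at a time gives
\[
V'(u)=\frac1{1-u}\ex\sum_{i:\sigma_i=*}\var\big(\ex[f\mid\sigma,x_i]\,\big|\,\sigma\big)\le\frac{\gamma\var f}{1-u}.
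\]
Hence $V(u)\le\frac12\var f$. The adjoint operator has the same norm on mean-zero functions, so $\var\ex[g\mid x]\le\frac12\var g$. Thus $\var g\le2\ex\var(g\mid x)$. Given $x$, the coordinates of $\sigma$ are independent, and the Efron--Stein inequality gives $\ex\var(g\mid x)\le u\sum_e\ex(\partial_eg)^2$.
\end{proof}

\section{Proof of Proposition~\ref{prop:ltg}}\label{app:ltg}

If $K\ge n$, take $P=g$, which has degree $n$ and weight $3^n$. So assume $K<n$. Put
\[
\eta=\tfrac12\big(\zeta/(2^rB)\big)^2,\qquad\lambda_0=\tfrac12\eta n^{-K},\qquad\lambda=\lambda_0\omega^K.
\]
The choice of $K$ gives $1/\eta\le e^K$ and $\kappa n\ge16\max(\gamma,\log(1/\eta))$.

\paragraph{The polynomial.}
Let $P=\sum_{|\tau|=K}c_\tau\one_\tau$ minimize $\ex_\nu(g-P)^2+\lambda\|c\|_2^2$, and let $h=g-P$. Comparison with $c=0$ gives $\ex h^2+\lambda\|c\|_2^2\le1$. So the weight of $P$ and $H=\|h\|_\infty$ are both at most $1+\sqrt{(3n)^K/\lambda}=(n/\omega)^{O(K)}$. Optimality gives $\ex[h\one_\tau]=\lambda c_\tau$. Hence $\ex[hP]\ge0$, and
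\begin{equation}\label{eq:residual}
\ex h^2\le\ex[gh].
\end{equation}

Write $h_S=\ex[h\mid z_S]$, and let $F_j=\ex h_S^2$ for a uniform set $S$ of size $j$. The sequence $F_j$ is nondecreasing and at most $1$. Lemma~\ref{lem:multisite} with $j=0$ gives $\nu(\tau)\ge\omega^K$ for all $|\tau|=K$. Therefore
\[
F_K\le\sum_{|\tau|=K}\frac{(\ex[h\one_\tau])^2}{\nu(\tau)}\le\frac{\lambda^2\|c\|_2^2}{\omega^K}\le\lambda_0.
\]

\paragraph{Growth persists.}
When $F_j>0$, define the growth rate $N_j=j(1-F_{j-1}/F_j)$. We claim that for $1\le j<n$,
\begin{equation}\label{eq:frequency}
N_{j+1}\ge\Big(1-\frac\gamma{n-j}\Big)N_j-\frac{n\delta H^2}{F_j}.
\end{equation}
Let $T$ be a uniform set of size $j+1$, and let $U=\frac1{j+1}\sum_{i\in T}h_{T\setminus\{i\}}$. Then $\ex[Uh_T]=F_j$, so $F_j^2\le F_{j+1}\ex U^2$ by Cauchy--Schwarz. Moreover,
\[
\ex U^2=\frac{F_j}{j+1}+\frac j{j+1}\ex\big[h_{S\cup\{i\}}h_{S\cup\{i'\}}\big],
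\]
where $S$ is uniform of size $j-1$ and $i\ne i'$ are uniform outside $S$.

Given $z_S$, the difference $\phi_i=h_{S\cup\{i\}}-h_S$ is a mean-zero function of $z_i$. If $z_S$ is good, then $\sum_{i\ne i'}\ex[\phi_i\phi_{i'}\mid z_S]\le\gamma\sum_i\ex[\phi_i^2\mid z_S]$. In every case, $\ex[\phi_i\phi_{i'}\mid z_S]\le H^2$. There are $(n-j+1)(n-j)$ ordered pairs, so
\[
\ex\big[h_{S\cup\{i\}}h_{S\cup\{i'\}}\big]\le F_{j-1}+\frac\gamma{n-j}(F_j-F_{j-1})+\delta H^2.
\]
Combining these bounds gives
\[
\frac{F_j}{F_{j+1}}\le\frac{\ex U^2}{F_j}\le1-\Big(1-\frac\gamma{n-j}\Big)\frac{N_j}{j+1}+\frac{\delta H^2}{F_j},
\]
which implies \eqref{eq:frequency}.

\paragraph{Hiding a few coordinates makes the residual small.}
Let $m=\lfloor(1-\kappa/4)n\rfloor$. We show that $F_m\le\eta$. Suppose not, and let $j_0$ be the first index with $F_{j_0}>\lambda_0$. Then $K<j_0\le m$. If $N_j\le K/2$ for all $j\in[j_0,m]$, then $F_{j-1}/F_j\ge e^{-K/j}$ for these $j$. This gives $F_{j_0-1}\ge\eta n^{-K}>\lambda_0$, which is false. So $N_{j_1}>K/2$ for some $j_1\in[j_0,m]$.

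Let $m'=\lfloor(1-\kappa/8)n\rfloor$. For $j<m'$ we have $\gamma/(n-j)\le1/2$, and hence
\[
\prod_{1\le j<m'}\Big(1-\frac\gamma{n-j}\Big)\ge\Big(\frac{n-m'}n\Big)^{2\gamma}\ge(\kappa/8)^{2\gamma}.
\]
Iterate \eqref{eq:frequency} starting from $j_1$. The error terms add up to at most $n^2\delta H^2/\lambda_0\le1$, by the assumption on $\delta$. So $N_j\ge\frac K4(\kappa/8)^{2\gamma}$ for all $j\in[j_1,m']$. Since $m'-m\ge\kappa n/16$,
\[
F_m=F_{m'}\prod_{m<j\le m'}\Big(1-\frac{N_j}j\Big)\le\exp\Big(-\frac{\kappa K}{64}(\kappa/8)^{2\gamma}\Big)\le\eta.
\]
This contradiction shows that $F_m\le\eta$.

\paragraph{Conclusion.}
Let $S$ contain $[n]\setminus R$, and each element of $R$ independently with probability $1/2$. Then $S$ is $(1-\kappa/2)$-random. By the Chernoff bound, $\pr[|S|>m]\le e^{-\kappa n/16}\le\eta$, so $\ex h_S^2\le2\eta$.

Write $Q=\sum_\tau a_\tau\one_\tau$, let $I_\tau$ be the set of coordinates of $\tau$, and put
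\[
G=\sum_\tau a_\tau\,2^{|I_\tau\cap R|}\,\one[I_\tau\subseteq S]\,\one_\tau(z).
\]
Then $\ex[G\mid z,\xi]=Q(z)$ and $|G|\le2^rB$. Also, $G$ is a function of $(\xi,S,z_S)$, and $(\xi,S)$ is independent of $z$. Hence
\[
\ex[Qh]=\ex[Gh]=\ex[Gh_S]\le2^rB\sqrt{2\eta}=\zeta.
\]
By Cauchy--Schwarz, $\ex[(g-Q)h]\le\zeta$. So \eqref{eq:residual} gives $\ex h^2\le2\zeta$.\qed

\section{Proof of Lemma~\ref{lem:posterior}}\label{app:posterior}

In this appendix all pinnings are pinnings of $x\in\cube$, and we identify them with strings in $\Sigma^n$ by writing $*$ in the free coordinates. For $\theta\in\R^n$, let
\[
M(\rho,\theta)=\frac{\ex[f(x)e^{\langle\theta,x\rangle}\mid\rho]}{\ex[e^{\langle\theta,x\rangle}\mid\rho]}.
\]
The posterior mean is $M(\rho)=M(\rho,0)$. The symbol $\nabla$ refers to $\theta$, and tensors carry the Hilbert--Schmidt norm.

\paragraph{Derivatives in the external field.}
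We claim that for all $\rho$ and $l\ge1$,
\begin{equation}\label{eq:tilt}
\|\nabla^lM(\rho,0)\|\le l!\,(32\gamma)^l.
\end{equation}
Pinning preserves niceness, so we may take $\rho$ to be empty. Let $u_0=1/(4\gamma)$, and let $\sigma_0$ reveal a $u_0$-random set of coordinates of $x$. Put
\[
\psi(v)=1+\frac{e^v-1}{u_0},\qquad G(\theta,\sigma_0)=\frac{\prod_{i:(\sigma_0)_i=1}\psi(\theta_i)}{\ex e^{\langle\theta,x\rangle}},\qquad G_l=\frac{\nabla^lG(0,\sigma_0)}{l!}.
\]
We have $\ex[G\mid x]=e^{\langle\theta,x\rangle}/\ex e^{\langle\theta,x\rangle}$. So $\nabla^lM/l!=\ex[fG_l]$, and $\ex G_l=0$ for $l\ge1$. Let $c_l$ be the maximum of $(\ex\langle T,G_l\rangle^2)^{1/2}$ over symmetric tensors $T$ of order $l$ and norm one. It is enough to show that $c_l\le(32\gamma)^l$.

We have $\partial_{(i,0)}G=0$. The difference $\partial_{(i,1)}G$ equals $(1-1/\psi(\theta_i))G$ if $(\sigma_0)_i=1$, and $(\psi(\theta_i)-1)G$ otherwise. Both multipliers vanish at $0$ and have modulus at most $1$ on the complex disc of radius $u_0/4$. By Cauchy's estimate, their $j$th Taylor coefficients are at most $(16\gamma)^j$ in absolute value. Let $T_{i,j}$ be $T$ with its first $j$ indices set to $i$. Then
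\[
|\partial_{(i,1)}\langle T,G_l\rangle|\le\sum_{j=1}^l(16\gamma)^j\,|\langle T_{i,j},G_{l-j}\rangle|,\qquad\sum_i\|T_{i,j}\|^2\le\|T\|^2.
\]
Lemma~\ref{lem:poincare} and Minkowski's inequality give $c_l\le\sum_{j=1}^l(16\gamma)^jc_{l-j}$. Since $c_0=1$, induction gives $c_l\le(32\gamma)^l$, which proves \eqref{eq:tilt}.

\paragraph{Discrete derivatives.}
For $e=(i,a)$, let $m_e(\rho,\theta)$ be the function $M$ for the choice $f=\one[x_i=a]$. Suppose that $i$ is free in $\rho$. Conditioning on $x_i=a$ changes the mean of $f$ by $\cov(f,\one[x_i=a])/m_e$. Therefore
\begin{equation}\label{eq:pin}
\partial_eM=\pm\frac{\partial M}{\partial\theta_i}\cdot\frac1{m_e},
\end{equation}
with the plus sign for $a=1$. This identity lets us trade discrete derivatives for derivatives in $\theta$. Define
\[
[g]_{j,l}=\max_\rho\frac1{j!\,l!}\Big(\sum_{e_1,\dots,e_j}\|\partial_{e_1}\cdots\partial_{e_j}\nabla^lg(\rho,0)\|^2\Big)^{1/2},
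\]
where the sum is over tuples on distinct coordinates that are free in $\rho$. For $g=m_e$ and $g=1/m_e$, we allow only pinnings and tuples that avoid the coordinate of $e$.

The discrete Leibniz rule is
\[
\partial_{e_1}\cdots\partial_{e_j}(gh)(\rho)=\sum_{J\subseteq[j]}(\partial_{e_J}g)(\rho)\;(\partial_{e_{[j]\setminus J}}h)(\rho+e_J).
\]
Combine it with the usual rule for $\nabla^l$. To bound the norm of each resulting term, sum first over the indices that fall on $h$, with all other indices fixed. This gives
\begin{equation}\label{eq:leibniz}
[gh]_{j,l}\le\sum_{j'\le j,\ l'\le l}[g]_{j',l'}\,[h]_{j-j',l-l'}.
\end{equation}
The same argument applies to a vector-valued product $(g_eh_e)_e$, with the Euclidean norm over $e$ on the first factor and the maximum over $e$ on the second.

Set $a_0=b/(r+1)^2$, $B_0=32\gamma/a_0$ and $A_0=2(r+1)^3B_0/b$. We prove by induction on $j$ that, for all $f:\cube\to[0,1]$,
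\begin{equation}\label{eq:mixed}
[M]_{j,l}\le a_0A_0^jB_0^l\qquad\text{whenever }1\le j+l\le r.
\end{equation}
The case $j=0$ follows from \eqref{eq:tilt}. Assume \eqref{eq:mixed} up to $j$. In particular it holds for each $m_e$. We first deduce that
\[
[1/m_e]_{j',l}\le A_0^{j'}B_0^l/b\qquad\text{for }j'\le j\text{ and }j'+l\le r.
\]
For $j'=l=0$ this is unbiasedness. For the other cases, induct on $j'+l$. Apply the Leibniz rule to $m_e\cdot(1/m_e)=1$, and isolate the term in which $m_e$ is not differentiated. Since $m_e\ge b$,
\[
[1/m_e]_{j',l}\le\frac1b\sum_{(j_1,l_1)\ne(0,0)}[m_e]_{j_1,l_1}[1/m_e]_{j'-j_1,l-l_1}\le\frac{(r+1)^2a_0}{b}\cdot\frac{A_0^{j'}B_0^l}b=\frac{A_0^{j'}B_0^l}b.
\]
Now let $j+1+l\le r$. By \eqref{eq:pin} and the vector form of \eqref{eq:leibniz},
\begin{align*}
(j+1)[M]_{j+1,l}&\le\sum_{j'\le j,\ l'\le l}\sqrt2\,(l'+1)\,[M]_{j',l'+1}\,\max_e\,[1/m_e]_{j-j',l-l'}\\
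&\le\sqrt2\,(r+1)^3a_0A_0^jB_0^{l+1}/b\ \le\ a_0A_0^{j+1}B_0^l.
\end{align*}
The factor $\sqrt2$ accounts for the two values of each coordinate. This proves \eqref{eq:mixed}. Taking $(j,l)=(r,0)$, and summing over tuples on distinct free coordinates, we get
\begin{equation}\label{eq:discrete}
\sum_{e_1,\dots,e_r}(\partial_{e_1}\cdots\partial_{e_r}M(\rho))^2\le(r!\,A_0^r)^2\le(C'\gamma r/b)^{12r}
\end{equation}
for every $\rho$, with a universal constant $C'$.

\paragraph{The polynomial.}
For a pinning $\tau$, write $\partial_\tau=\prod_{e\in\tau}\partial_e$. Then $\partial_\tau\one_{\tau'}=\one_{\tau'\setminus\tau}$ if $\tau\subseteq\tau'$, and $\partial_\tau\one_{\tau'}=0$ otherwise. Define $Q=\sum_{|\tau|<r}c_\tau\one_\tau$ by setting, in decreasing order of $|\tau|$,
\[
c_\tau=\ex\partial_\tau M(\sigma)-\sum_{\tau'\supsetneq\tau,\ |\tau'|<r}c_{\tau'}\ex\one_{\tau'\setminus\tau}(\sigma).
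\]
Then $\ex\partial_\tau(M-Q)(\sigma)=0$ for all $|\tau|<r$. There are at most $(2n)^l$ pinnings of size $l$, and $|\partial_\tau M|\le2^l$ for each. So each of the $r$ levels multiplies one plus the accumulated weight by at most $(5n)^r$, and $Q$ has weight at most $(5n)^{r^2}$.

Apply Lemma~\ref{lem:poincare} to $M-Q$, then to each of its first derivatives, and so on, $r$ times in all. Each function to which it is applied has mean zero, and the $r$th derivatives of $Q$ vanish. Hence
\[
\ex(M-Q)^2\le(2u)^r\sum_{e_1,\dots,e_r}\ex(\partial_{e_1}\cdots\partial_{e_r}M(\sigma))^2,
\]
where only tuples on distinct coordinates contribute.

Each derivative on the right does not depend on the entries of $\sigma$ in its own $r$ coordinates. Those entries all equal $*$ with probability $(1-u)^r\ge2^{-r}$, independently of the rest of $\sigma$. So, at the cost of a factor $2^r$, we may restrict the sum to tuples that are free in $\sigma$. By \eqref{eq:discrete} and the assumption on $u$,
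\[
\ex(M-Q)^2\le\big(4u\,(C'\gamma r/b)^{12}\big)^r\le4^{-r}.\qquad\qed
\]

\end{document}
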